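# Which Linear Time-Invariant Decentralized Methods Achieve Full Linear Speedup?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear speedup has so far been proved for one family of decentralized methods at a time. We decide it for all methods that are linear, have finite memory and use constant coefficients. The objectives are smooth, nonconvex and bounded below, and the gradient noise has bounded variance and is uncorrelated across nodes. Such a method matches the worst-case leading term of centralized SGD, constant included, if and only if its impulse response converges to a positive multiple of the averaging matrix. We then show that this condition follows from noiseless convergence. Suppose that, with exact gradients, the method drives the gradient, the disagreement and the steps to zero on every such problem. Then it achieves full linear speedup, provided that no node is forced to repeat all of its queries. For these methods we give finite-time upper and lower bounds that match in an explicit range of stepsizes and for long horizons. For periodic methods satisfying the corresponding hypotheses we compute the speedup exactly. It can be smaller than $n$, and a local averaging step restores it.

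## 1 Introduction

Consider $n$ nodes that cooperate to solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where node $i$ can only sample stochastic gradients of $f_i$. After $T$ iterations, centralized SGD has mean squared gradient norm of order $\sigma/\sqrt{nT}$. A decentralized method with the same leading term is said to achieve linear speedup.

### 1.1 Earlier work

Linear speedup is known for decentralized SGD [2, 3], for a family containing Exact Diffusion and gradient tracking with symmetric weights [4], and for Push-Only and Pull-Only methods [5, 6]. These proofs rely on a weighted average of the iterates that follows SGD closely.

The Push-Pull method [7] lacks this structure. Liang, Luo and Yuan [1] proved its linear speedup, with leading term $44\sigma\sqrt{L\Delta/(nT)}$, by showing that its tracking noise cancels over blocks of iterations. You and Pu [8] also analyze stochastic Push-Pull. On time-varying digraphs, Wang et al. [9] determine the order of its leading term through an effective number of workers. Refined network dependence for particular methods appears in [10, 11].

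A separate line of work views algorithms as linear systems. It gives canonical forms and factorizations of deterministic distributed methods [12, 13], and shows that an optimization method must contain an integrator [14]. It does not address linear speedup, and some primal-dual methods are known to average noise poorly [15].

### 1.2 Motivation and main results

The cancellation found in [1] raises two questions.

- **Q1.** Exactly which methods achieve linear speedup?
- **Q2.** Does linear speedup need its own proof, or does it follow from convergence with exact gradients?

We study linear methods with finite memory. In the time-invariant case such a method is described by matrices $K_t$, which record how a gradient affects the iterates $t+1$ steps later. We measure its speedup by a number $n_{\rm eff}$, normalized so that centralized SGD has $n_{\rm eff}=n$. Let $J$ be the averaging matrix.

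- **Classification (Theorem 3).** Every time-invariant method has $n_{\rm eff}\le n$. Equality holds if and only if $K_t\to cJ$ for some $c>0$.
- **Noiseless convergence suffices (Theorem 2).** Every time-invariant method that is exact and non-repeating (Definition 3) has $n_{\rm eff}=n$. The second hypothesis holds whenever $K_0$ has no zero row, and it cannot be dropped.
- **Finite horizon (Theorem 4).** For these methods, two norms of the impulse response give an explicit error bound for small stepsizes. For each method and long horizons, it is tight up to a universal constant.
- **Periodic methods (Theorems 1 and 2).** For exact non-repeating methods with periodic coefficients, $n_{\rm eff}$ has a closed form. Averaging each node's own gradients over a period raises it to $n$.

No symmetry, stochasticity or sparsity of the coefficients is assumed. For Push-Pull, the criterion is a short calculation and gives the optimal constant $\sqrt2$.

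The upper bounds use virtual iterates [16, 17], block descent [1], the control of gradients by function gaps [18], and the Beveridge–Nelson decomposition [19]. The benchmark rate of SGD is classical [20, 21]. The main new arguments are those that derive the structure of a method from its performance, in Sections 4 and 5. Lemma 6 adapts Turán's power-sum method [22].

## 2 Notations, Methods, Assumptions and Metrics

**Notations.** Points of $\mathbb R^d$ are row vectors. The matrices $\mathbf x^{(t)},\mathbf g^{(t)}\in\mathbb R^{n\times d}$ stack the local iterates and stochastic gradients, and $G(x)$ stacks the gradients $\nabla f_i(x)$ at one point. Let $\mathbb 1$ be the all-ones column and $J=\mathbb 1\mathbb 1^\top/n$. A bar denotes the average of the rows.

For stacked matrices put $\|\mathbf x\|_n^2=\|\mathbf x\|_F^2/n$. For a random point or stacked matrix, $\|\cdot\|_{\mathbb E}$ is the root mean square of $\|\cdot\|$ or $\|\cdot\|_n$. A sequence $K_t$ has generating function $K(z)=\sum_{t\ge0}K_tz^t$. The letter $C$ denotes constants that depend only on the method and on $L,\Delta,\sigma$. All nodes start at $0$.

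**Definition 1 (Linear method).** A linear method with period $p$ is a recursion

$$\mathbf u^{(t+1)}=P_t\mathbf u^{(t)}-\alpha Q_t\mathbf g^{(t)},\qquad \mathbf x^{(t)}=\Gamma_t\mathbf u^{(t)},\qquad \mathbf u^{(0)}=0\in\mathbb R^{m\times d}.$$

The real matrices $P_t,Q_t,\Gamma_t$ are $p$-periodic and do not depend on $d$, on $T$ or on the stepsize $\alpha>0$. Thus

$$\mathbf x^{(t)}=-\alpha\sum_{s<t}K_{t,s}\,\mathbf g^{(s)},\qquad K_{t,s}=\Gamma_tP_{t-1}\cdots P_{s+1}Q_s.\tag{2}$$

Set $K_{t,s}=0$ for $t\le s$. The method is *time-invariant* if $p=1$, and we then write $K_t=K_{t+1,0}=\Gamma P^tQ$.

**Assumption 1 (Smoothness).** Each $f_i$ is $L$-smooth and $f_i(0)-\inf f_i\le\Delta$.

With $\underline f=\frac1n\sum_i\inf f_i$, this gives

$$\|G(x)\|_n^2\le2L\,(f(x)-\underline f).\tag{3}$$

**Assumption 2 (Gradient oracle).** Conditionally on the past, the errors $e_i^{(t)}=g_i^{(t)}-\nabla f_i(x_i^{(t)})$ have mean zero and second moment at most $\sigma^2$, and $\langle e_i^{(t)},e_j^{(t)}\rangle$ has mean zero for $i\ne j$.

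**Metrics.** Fix $L,\Delta,\sigma>0$. An *instance* consists of functions and an oracle satisfying both assumptions, in any dimension. Define

$$\mathcal E_T(\alpha)=\sup_{\text{instances}}\frac1{nT}\sum_{t<T}\sum_{i=1}^n\mathbb E\|\nabla f(x_i^{(t)})\|^2,\qquad \mathcal E_T^*=\inf_{\alpha>0}\mathcal E_T(\alpha),$$

$$n_{\rm eff}=\limsup_{T\to\infty}\frac{2L\Delta\sigma^2}{T(\mathcal E_T^*)^2}.$$

A method achieves *full linear speedup* if $n_{\rm eff}=n$.

**Definition 2 (Averaging method).** A method is *averaging* if there are vectors $\ell_s\in\mathbb R^n$ and a number $c>0$ such that

$$\lim_{t\to\infty}K_{t,s}=\mathbb 1\ell_s^\top\ \text{ for all }s,\qquad \frac1p\sum_{s<p}\ell_s=\frac cn\mathbb 1.$$

For $p=1$ this says $K_t\to cJ$. We write

$$\gamma=c\alpha,\qquad n_*=\frac{pc^2}{\sum_{s<p}\|\ell_s\|^2}.$$

By Jensen's inequality $n_*\le n$, with equality exactly when every $\ell_s$ equals $c\mathbb 1/n$.

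**Definition 3 (Exact and non-repeating methods).** A *noiseless problem* is a family of $L$-smooth functions $f_i$, each bounded below, with exact gradients.

- A method is *exact* if, for some $\alpha>0$, on every noiseless problem and for all $i,j$,
$$\nabla f(x_i^{(t)})\to0,\qquad x_i^{(t)}-x_j^{(t)}\to0,\qquad x_i^{(t+1)}-x_i^{(t)}\to0.$$
- The query of node $j$ at time $s$ is *fresh* if, for every $t\ne s$ and $\alpha>0$, some noiseless problem has $x_j^{(t)}\ne x_j^{(s)}$. A method is *non-repeating* if each node has a fresh query in each residue class of times modulo $p$.

## 3 Analysis: Basic

### 3.1 Basic Transformation

A matrix sequence of the form $\Gamma\Pi^kQ$ is eventually a finite sum of polynomials times exponentials in $k$. If it converges, it therefore converges geometrically. For fixed $s$ and for $t$ in a fixed residue class modulo $p$, both $K_{t,s}$ and $K_{t+1,s}-K_{t,s}$ have this form.

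Suppose $K_{t,s}\to\mathbb 1\ell_s^\top$ for every $s$. Then $\ell_s$ is periodic, and $\|K_{t,s}-\mathbb 1\ell_s^\top\|_2\le C\lambda^{t-s}$ for some $\lambda<1$. Equation (2) becomes

$$\mathbf x^{(t)}=\mathbb 1w^{(t)}-\alpha\sum_{s<t}(K_{t,s}-\mathbb 1\ell_s^\top)\mathbf g^{(s)},\qquad w^{(t)}:=-\alpha\sum_{s<t}\ell_s^\top\mathbf g^{(s)}.\tag{4}$$

The point $w^{(t)}$ need not be a weighted average of the current iterates.

### 3.2 Technical Lemmas

Let $\mathcal N_T(\alpha)$ be the error on the scalar instance $f_i(x)=Lx^2/2$ with independent $N(0,\sigma^2)$ noise.

**Lemma 1 (Test instances).** Let $\Lambda\ge0$ be an upper bound on every entry of $\sum_{s<t}K_{t,s}\mathbb 1$ for $t<T$. Then

$$\mathcal E_T(\alpha)\ge\frac{\Delta}{\alpha\Lambda+1/(2L)}+\mathcal N_T(\alpha).\tag{5}$$

If some $K_{t,s}$ is nonzero, then $\mathcal N_T(\alpha)\ge\alpha^2/C$ for all large $T$ and all $\alpha$.

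*Proof.* Give every node the *ramp* $\phi$, defined by

$$\phi'(x)=\min\{0,\,-g+L(x-\alpha g\Lambda)_+\},\qquad g^2=\frac{\Delta}{\alpha\Lambda+1/(2L)},\quad g>0.$$

Then $\phi(0)-\inf\phi=\Delta$. By (2) and induction, the noiseless iterates are at most $\alpha g\Lambda$ for $t<T$, so their gradients equal $-g$.

Put this ramp in one coordinate and the noisy quadratic in another. The quadratic has zero initial gap, so the sum is an instance. The two errors add, which proves (5).

For the last claim, choose $K_{t,s}\ne0$ with $t-s$ minimal. On the quadratic, the coefficient of $\mathbf e^{(s+kp)}$ in $\mathbf x^{(t+kp)}$ is exactly $-\alpha K_{t,s}$ for every $k$. The noises are independent, so the claim follows. ∎

**Lemma 2 (Block expansion).** Let the method be averaging and let $\alpha$ be sufficiently small. For multiples $k$ of $p$, put

$$\Phi_k=\mathbb Ef(w^{(k)})-\underline f,\qquad M_k=\sigma+\max_{k'\le k,\ p\mid k'}\sqrt{2L\Phi_{k'}}.$$

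Then

$$\|\mathbf x^{(t)}-\mathbb 1w^{(k)}\|_{\mathbb E}\le C\gamma M_k\qquad(k\le t<k+p),\tag{6}$$

$$w^{(k+p)}=w^{(k)}-\gamma p\nabla f(w^{(k)})-\gamma\xi_k+\gamma^2r_k.\tag{7}$$

Here $\|r_k\|_{\mathbb E}\le CM_k$. The term $\xi_k=c^{-1}\sum_{s=k}^{k+p-1}\ell_s^\top\mathbf e^{(s)}$ has conditional mean zero at time $k$, and $\mathbb E\|\xi_k\|^2\le p\sigma^2/n_*$.

*Proof.* We show by induction on $t$ that $\|\mathbf g^{(t)}\|_{\mathbb E}\le2M_k$ for $k\le t<k+p$. Since $M_k$ is nondecreasing, the bounds at earlier times and (4) give (6) at time $t$. By (3),

$$\|\mathbf g^{(t)}\|_{\mathbb E}\le\sigma+\sqrt{2L\Phi_k}+LC\gamma M_k\le2M_k.$$

For (7), write $\mathbf g^{(s)}$ as $G(w^{(k)})+\mathbf e^{(s)}$ plus a remainder controlled by (6). Then use $\sum_{s=k}^{k+p-1}\ell_s^\top G(w)=cp\nabla f(w)$. The bound on $\xi_k$ follows from Assumption 2. ∎

### 3.3 Main Theorem: Basic

The *smoothed version* of a method is defined as follows. Throughout each period, every node feeds the method the mean of the $p$ stochastic gradients it drew in the previous period, and zero in the first period. This needs no extra samples or communication.

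**Theorem 1.** Every averaging method satisfies

$$\mathcal E_T^*=(1+o(1))\sqrt{\frac{2L\Delta\sigma^2}{n_*T}}.$$

Hence $n_{\rm eff}=n_*$, which equals $n$ when $p=1$. For every $p$, the smoothed version has $n_{\rm eff}=n$.

*Proof. Upper bound.* Take $\gamma^2=2n_*\Delta/(L\sigma^2T)$ and put $a_k=\|\nabla f(w^{(k)})\|_{\mathbb E}\le M_k$. Suppose $\Phi_{k'}\le3\Delta$ at all block starts $k'\le k$. Then $M_k\le C$, and smoothness applied to (7) gives

$$\Phi_{k+p}\le\Phi_k-\gamma pa_k^2+C\gamma^2a_k+\frac L2\Big(\gamma^2p^2a_k^2+\frac{\gamma^2p\sigma^2}{n_*}+C\gamma^3\Big).$$

Using $2\gamma^2a_k\le\gamma^{3/2}a_k^2+\gamma^{5/2}$, we obtain

$$\Phi_{k+p}\le\Phi_k-(1-C\sqrt\gamma)\gamma pa_k^2+(1+C\sqrt\gamma)\frac{p\Delta}{T}.$$

For large $T$, induction gives $\Phi_k\le3\Delta$ on all $\lceil T/p\rceil$ blocks. Summing over the blocks gives

$$\frac pT\sum_ka_k^2\le(1+C\sqrt\gamma)\frac{2\Delta}{\gamma T}.$$

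By (6), passing to the local iterates adds at most $C\gamma$ to the square root of the error. This proves the upper bound, with relative error $O(T^{-1/4})$.

*Lower bound.* It suffices to consider sequences $(T,\alpha)$ with $\mathcal E_T(\alpha)=O(T^{-1/2})$. Lemma 1 applies with $\Lambda=cT+C$. It shows that $\gamma\to0$ and $\gamma T\to\infty$, and that the first term of (5) is $(1-o(1))\Delta/(\gamma T)$.

On the noisy quadratic, compare (7) with

$$\hat w^{(k+p)}=(1-\gamma pL)\hat w^{(k)}-\gamma\xi_k,\qquad \hat w^{(0)}=0.$$

We have $\|\hat w^{(k)}\|_{\mathbb E}\le C\sqrt\gamma$ and $\|w^{(k+p)}-\hat w^{(k+p)}\|_{\mathbb E}\le C\gamma M_k$. Since $\sqrt{2L\Phi_k}=L\|w^{(k)}\|_{\mathbb E}$ here, induction gives $M_k\le2\sigma$.

The $\xi_k$ are independent with variance $p\sigma^2/n_*$. Thus the average of $\mathbb E(\hat w^{(k)})^2$ over the blocks is $(1+o(1))\gamma\sigma^2/(2Ln_*)$. By (6),

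$$\mathcal N_T(\alpha)=(1+o(1))\frac{\gamma L\sigma^2}{2n_*}.$$

Now apply the AM–GM inequality to (5).

*Smoothing.* The smoothed version is a linear method with period $p$. Each of its kernels tends to $\frac1p\sum_{s<p}\mathbb 1\ell_s^\top=cJ$, so it is averaging with $n_*=n$. ∎

## 4 Convergence Analysis: Exact Gradients

A noiseless run appears to test a method only on gradient sequences that come from fixed functions. However, the trajectory itself can serve as a clock. A small bump placed at one query point sends a single impulse into a new coordinate, and this reveals the impulse response.

### 4.1 Technical Lemmas

Call a noiseless problem *strict* if its functions are $L'$-smooth for some $L'<L$.

**Lemma 3 (Planting an impulse).** Consider a strict problem with iterates $x_i^{(t)}$. Let $s\le t_1\le\infty$ and $a\in\mathbb R^n$. Suppose that, whenever $a_i\neq0$, the point $x_i^{(s)}$ has positive distance from $\{x_i^{(t)}:t\le t_1,\ t\ne s\}$. Then, for some $\eta>0$, there is a strict problem with one more coordinate whose iterates are

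$$\big(\mathbf x^{(t)},\,-\alpha\eta K_{t,s}a\big)\qquad\text{for all }t\le t_1+1.$$

*Proof.* Choose smooth compactly supported $\psi_i$ that equal $a_i$ near $x_i^{(s)}$ and vanish near the other listed points. Take $\psi_i=0$ if $a_i=0$. Put

$$\tilde f_i(x,v)=f_i(x)+\eta\,\psi_i(x)\sin v.$$

The added term is bounded and has Hessian $O(\eta)$, so the new problem is strict for small $\eta$.

Argue by induction on $t\le t_1$. Since $\nabla\psi_i(x_i^{(t)})=0$, the $x$-gradient is unchanged. The $v$-gradient is $\eta\psi_i(x_i^{(t)})\cos v_i^{(t)}$. It vanishes for $t\ne s$, and it equals $\eta a_i$ at $t=s$, where $v_i^{(s)}=0$. Equation (2) gives the claim. ∎

**Lemma 4.** If no matrix $K_{s+1,s}$ has a zero row, then every query is fresh.

*Proof.* Fix $\alpha$. We show that for each $s$ some strict problem makes $x_i^{(0)},\dots,x_i^{(s)}$ distinct at every node $i$. This is trivial for $s=0$.

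Given such a problem, choose $a$ so that $K_{s+1,s}a$ has no zero entry, and apply Lemma 3 with $t_1=s$. The new coordinate is zero up to time $s$ and nonzero at every node at time $s+1$. ∎

### 4.2 Main Theorem

**Theorem 2.** Every exact non-repeating method is averaging. In particular, if it is time-invariant, it achieves full linear speedup. In that case it also satisfies

$$(I-J)\Big(\sum_{t\ge0}(K_t-cJ)\Big)(I-J)=0.\tag{8}$$

If it is periodic, its smoothed version achieves full linear speedup.

*Proof.* Fix the stepsize from the definition of exactness, and a fresh query $(j,s)$.

*Isolating the query.* Give all nodes an $L/2$-smooth ramp $\phi$ that has slope $-1$ at every query up to time $s$. Exactness gives $\phi'(x_j^{(t)})\to0$. Hence $|x_j^{(t)}-x_j^{(s)}|\ge1/L$ for all $t$ beyond some $t_0$.

For each $t\le t_0$ with $t\ne s$, freshness supplies a problem with $x_j^{(t)}\ne x_j^{(s)}$. By continuity, multiplying its functions by a number slightly below $1$ preserves this inequality and makes the problem strict.

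Place these finitely many problems and the ramp in separate blocks of coordinates. In the resulting strict problem, $x_j^{(s)}$ has positive distance from all other queries of node $j$.

*Convergence of the kernel.* Apply Lemma 3 with $t_1=\infty$ and with $a$ the $j$-th unit vector. Exactness in the new coordinate gives

$$(K_{t+1,s}-K_{t,s})a\to0,\qquad (I-J)K_{t,s}a\to0.$$

This holds for every $j$ and, by periodicity, for every $s$. By Section 3.1 the increments decay geometrically, so $K_{t,s}$ converges. Its limit has equal rows. Thus $K_{t,s}\to\mathbb 1\ell_s^\top$, and (4) holds.

*Equal weights.* Take $f_i(x)=L(x-a_i)^2/2$ with arbitrary $a\in\mathbb R^n$. Exactness gives $\mathbf x^{(t)}\to Ja$ and $\mathbf g^{(t)}\to-L(I-J)a$.

By dominated convergence, the sum in the first equation of (4) converges along multiples of $p$. Hence $w^{(kp)}$ converges, and its increments tend to zero:

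$$\sum_{s<p}\ell_s^\top(I-J)a=0.$$

Since $a$ is arbitrary, $\frac1p\sum_{s<p}\ell_s=c\mathbb 1/n$ for some real $c$. When $p=1$, multiplying (4) by $I-J$ and letting $t\to\infty$ gives (8).

*Sign.* We have $\sum_{s<t}K_{t,s}\mathbb 1=ct\mathbb 1+O(1)$. If $c\le0$, one $\Lambda$ in Lemma 1 works for all $T$. The gradient on that ramp then equals $-g$ forever, contradicting exactness.

The method is therefore averaging, and Theorem 1 gives the remaining claims. ∎

## 5 Convergence Analysis: Necessity

In this section $p=1$ and $n_{\rm eff}>0$. We assume nothing else, not even stability. Fix a sequence of pairs $(T,\alpha)$, with $T\to\infty$, along which $2L\Delta\sigma^2/(T\mathcal E_T(\alpha)^2)\to n_{\rm eff}$. Then $\mathcal E_T(\alpha)\le C/\sqrt T$. All limits below are along this sequence.

### 5.1 Technical Lemmas

The kernel is not identically zero, so Lemma 1 gives $\epsilon:=\alpha L\to0$. The iterates depend only on the $K_t$. We may therefore take $(P,Q,\Gamma)$ to be a minimal realization, that is, controllable and observable. Define

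$$P_\epsilon=P-\epsilon Q\Gamma,\qquad N_s=\epsilon\,\Gamma P_\epsilon^sQ,\qquad Y_t=\sum_{s<t}N_s-J.$$

On $f_i(x)=L(x-a_i)^2/2$, the iterates are $\mathbf x^{(t)}=\sum_{s<t}N_{t-1-s}(a-\mathbf e^{(s)}/L)$. First take $a=0$ with Gaussian noise. Then take no noise, with $a$ equal to $\sqrt{2\Delta/L}$ times a coordinate vector. We obtain

$$\mathcal N_T(\alpha)=\frac{\sigma^2}{n}\sum_{s<T}\Big(1-\frac{s+1}T\Big)\|N_s\|_F^2\le\frac C{\sqrt T},\qquad \sum_{t<T}\|Y_t\|_F^2\le C\sqrt T.\tag{9}$$

**Lemma 5.** Let $\varrho$ be the maximum of $1$ and the spectral radius of $P_\epsilon$. Then $\log\varrho\le C(\log T)/T$. In particular, $P$ has spectral radius at most $1$.

*Proof.* The block matrix $[N_{t+i+j}]_{0\le i,j<m}$ equals $\epsilon\,\mathcal O_\epsilon P_\epsilon^t\mathcal C_\epsilon$. Here $\mathcal O_\epsilon$ and $\mathcal C_\epsilon$ are the observability and controllability matrices. They have rank $m$ at $\epsilon=0$, so they have bounded one-sided inverses nearby. Taking $t=\lfloor T/2\rfloor$ and using (9) gives

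$$\epsilon\varrho^{\lfloor T/2\rfloor}\le C.$$

Again by (9), some $t\le C\sqrt T$ has $\|Y_t\|_F\le1/2$, and so $\|\sum_{s<t}N_s\|_F\ge1/2$. Schur triangularization gives $\|P_\epsilon^s\|_2\le C(s+1)^m\varrho^s$. Therefore

$$\epsilon\,T^C\varrho^{C\sqrt T}\ge1.$$

Dividing the two displayed inequalities proves the first claim. The second follows from continuity of eigenvalues. ∎

**Lemma 6.** We have $\epsilon\ge1/(C\sqrt T)$.

*Proof.* Separate the eigenvalues of $P$ on the unit circle from those inside it. The associated spectral subspaces depend analytically on $\epsilon$ [23, Chapter II]. Thus an analytic change of basis gives $P_\epsilon=\operatorname{diag}(P'_\epsilon,P''_\epsilon)$. The powers of $P''_\epsilon$ decay geometrically, uniformly in small $\epsilon$, and $|\det P'_\epsilon|\ge1-C\epsilon$.

Put $\delta=\epsilon+(\log T)/T$. By the determinant bound and Lemma 5, every eigenvalue of $P'_\epsilon$ has modulus at least $e^{-C\delta}$.

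Define $Y'_t$ like $Y_t$, using only the first block. Then $Y'_0=-J$, and $Y_t=Y'_t+O(\epsilon)$ uniformly in $t$. Moreover, $Y'_t$ is a linear function of $\Pi^t$, where

$$\Pi=\begin{pmatrix}P'_\epsilon&Q'_\epsilon\\0&I\end{pmatrix}$$

and $Q'_\epsilon$ is the first block of $Q$ in the new basis.

Let $\lambda_1,\dots,\lambda_{m'}$ be the eigenvalues of $\Pi$. The Cayley–Hamilton theorem gives $\prod_j(I-\lambda_j^{-k}\Pi^k)=0$. For $1\le k\le1/\delta$, this expresses $Y'_0$ as a combination of $Y'_k,Y'_{2k},\dots,Y'_{m'k}$ with bounded coefficients. Hence

$$\sum_{j=1}^{m'}\|Y_{jk}\|_F^2\ge1/C.$$

Sum over these $k$. Each time index occurs at most $m'$ times, and $m'/\delta<T$ for large $T$. By (9), $1/\delta\le C\sqrt T$, which proves the lemma. ∎

Put $\varsigma=1-T^{-3/4}$, so that $1-\varsigma=o(\epsilon)$. On $|z|\le\varsigma$ define $F(z)=\epsilon zK(z)$ and $X(z)=zN(z)$. The recursion on quadratics gives

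$$(I+F)X=F.\tag{10}$$

By Lemma 5, $\|N_s\|_F\,\varsigma^s\le C(s+1)^me^{-sT^{-3/4}/2}$. The terms with $s\ge T^{7/8}$ therefore sum to less than any negative power of $T$. Parseval's identity and (9) give

$$\mathcal N_T(\alpha)\ge(1-o(1))\frac{\sigma^2}{n}\,\mathcal I-o(1/T),\qquad \mathcal I:=\frac1{2\pi}\int_{-\pi}^{\pi}\|X(\varsigma e^{i\varphi})\|_F^2\,d\varphi.\tag{11}$$

**Lemma 7.** Every pole of $K(z)$ on the unit circle is simple. For each such pole, an adjacent arc of angle $2\epsilon$ contributes at least $b\epsilon$ to $\mathcal I$, where $b>0$ depends only on the method. Moreover, near $z=1$,

$$K(z)=\frac{cJ}{1-z}+O(1)\qquad\text{with }c>0.$$

*Proof.* Let $z_0$ be a pole of order $k$ on the circle. For $z=\varsigma z_0e^{i\varphi}$ with $|\varphi|\le\epsilon^{1/k}$, we have $|z-z_0|\le2\epsilon^{1/k}$, and so $\|F(z)\|_2\ge1/C$. By (10),

$$\|X\|_2\ge\frac{\|F\|_2}{1+\|F\|_2}.$$

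This arc therefore contributes at least $b\epsilon^{1/k}$ to $\mathcal I$. Equations (9) and (11) and Lemma 6 give $\epsilon^{1/k}\le C\epsilon$. Hence $k=1$.

Next, $X(\varsigma)-J=(1-\varsigma)\sum_t\varsigma^tY_t$. The terms with $t\ge T$ are negligible, as above. By Cauchy–Schwarz and (9), the remaining terms have total norm at most $C\sqrt{1-\varsigma}\,T^{1/4}\to0$. Thus $X(\varsigma)\to J$.

Write $K(z)=K_*/(1-z)+O(1)$ near $1$, allowing $K_*=0$. Equation (10) gives

$$X(\varsigma)=\frac{\epsilon\varsigma}{1-\varsigma}\,K_*(I-X(\varsigma))+O(\epsilon).$$

The scalar factor tends to infinity, so $K_*(I-J)=0$. The same equation shows that $\mathbb 1$ lies in the range of $K_*$. Hence $K_*=cJ$ with $c\ne0$.

Finally, $K(z)$ has no pole inside the circle and only simple poles on it. Therefore $\sum_{s<t}K_s\mathbb 1=ct\mathbb 1+O(1)$. If $c<0$, Lemma 1 applies with $\Lambda=C$ and keeps the error bounded away from zero. So $c>0$. ∎

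### 5.2 Main Theorem

**Theorem 3.** For every time-invariant linear method:

1. If $K_t\to cJ$ with $c>0$, then $n_{\rm eff}=n$.
2. In every other case, $n_{\rm eff}<n$.
3. If $K_t$ is unbounded, or converges to a limit not of the form in part 1, then $n_{\rm eff}=0$. That is, $\sqrt T\,\mathcal E_T^*\to\infty$.

*Proof.* Part 1 is Theorem 1. If $n_{\rm eff}>0$, Lemmas 5 and 7 give

$$K_t=cJ+\sum_jE_j\lambda_j^t+o(1),$$

where $c>0$, the $E_j$ are nonzero matrices, and the $\lambda_j\ne1$ are distinct points of the unit circle. This sequence is bounded, and it converges only if the sum is empty. Part 3 follows.

For part 2, suppose $n_{\rm eff}>0$ and the sum is nonempty. At $z=\varsigma e^{i\epsilon y}$, with $y\ne0$ fixed, $F(z)\to cJ/(-iy)$. Hence $X(z)\to cJ/(c-iy)$. By Fatou's lemma, the arc $|\varphi|\le\sqrt\epsilon$ contributes to $\mathcal I$ at least

$$(1-o(1))\frac{\epsilon}{2\pi}\int_{\mathbb R}\frac{c^2\,dy}{c^2+y^2}=(1-o(1))\frac{c\epsilon}2.$$

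Another pole contributes $b\epsilon$ on a disjoint arc. Equations (5) and (11), with $\Lambda=cT+C$, now give

$$\mathcal E_T(\alpha)\ge(1-o(1))\Big[\frac{L\Delta}{c\epsilon T}+\frac{\epsilon\sigma^2}{n}\Big(\frac c2+b\Big)\Big]\ge(1-o(1))\sqrt{\frac{2L\Delta\sigma^2}{nT}\Big(1+\frac{2b}c\Big)}.$$

Thus $n_{\rm eff}\le n/(1+2b/c)<n$. ∎

In particular, if the impulse response converges, then any $O(1/\sqrt T)$ guarantee, with any network-dependent constant, already implies full linear speedup.

## 6 Convergence Analysis: Finite Horizon

Let $p=1$, let $K_t\to cJ$ with $c>0$, and assume (8). By Theorem 2, this covers every exact non-repeating time-invariant method. Define

$$R_t=K_t/c-J,\qquad R(z)=R(1)+(1-z)S(z),$$

$$\tau=\sup_{|z|=1}\max\{1,\|R(z)\|_2,\|S(z)\|_2^{1/2}\},$$

$$h^2=\frac1n\sum_{t\ge0}\|R_t\|_F^2,\qquad h_T^2=\frac1n\sum_{t<T}\Big(1-\frac{t+1}T\Big)\|R_t\|_F^2.$$

Thus $h_T\uparrow h$. In this section $\sigma=0$ is allowed.

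### 6.1 Basic Transformation

For a sequence $X$, write $[X]^2=\sum_{t<T}\|X_t\|_{\mathbb E}^2$ and $(R*X)_t=\sum_{s\le t}R_{t-s}X_s$. Parseval's identity and Assumption 2 give the rolling-sum bounds

$$[R*X]\le\tau[X],\qquad [S*X]\le\tau^2[X],\qquad [R*\mathbf e]\le h\sigma\sqrt T.\tag{12}$$

Condition (8) says that

$$R(1)=R(1)J+\mathbb 1v^\top,\qquad\text{where }\ \mathbb 1v^\top=JR(1)(I-J).$$

In particular $\|v^\top X\|\le\tau\|X\|_n$. The term $\mathbb 1v^\top$ shifts all nodes away from $w^{(t)}$ by an amount proportional to the heterogeneity. We correct for this shift using a moving average of the gradients.

With $\beta=1/\tau$ and $H_0=0$, define

$$y_t=w^{(t)}-\gamma v^\top H_t,\qquad Z_t=G(y_t)-H_t,\qquad H_{t+1}=H_t+\beta Z_t.$$

Put $D_t=\mathbf x^{(t)}-\mathbb 1y_t$ and write $\mathbf g^{(t)}=G(y_t)+\mathbf b_t+\mathbf e^{(t)}$, so that $\|\mathbf b_t\|_n\le L\|D_t\|_n$. Then

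$$y_{t+1}=y_t-\gamma(q_t+\bar e^{(t)}),\qquad q_t=\nabla f(y_t)+\bar b_t+\beta v^\top Z_t.\tag{13}$$

The vector $q_t$ is determined before the sample at time $t$. Finally, set

$$\theta=\gamma L\tau,\qquad \mathcal B^2=\frac\Delta\gamma+\frac{\gamma L\sigma^2T}{2n},\qquad a=[\nabla f(y)],\qquad r=L[D]+[Z].$$

Then $[q-\nabla f(y)]\le r$ and $[q]\le a+r$.

### 6.2 Technical Lemmas

**Lemma 8 (Gradient drift).** $[Z]\le2\sqrt\theta\,\mathcal B+\theta(a+r)$.

*Proof.* The weights $\pi_k=\beta(1-\beta)^{k-1}$, $k\ge1$, form a distribution with mean $\tau$. Unrolling $H_t$ gives

$$Z_t=(1-\beta)^tG(0)+\sum_{k\ge1}\pi_k\big(G(y_t)-G(y_{(t-k)_+})\big).$$

By (3), the first sequence has norm at most $\sqrt{2\tau L\Delta}$. By (13), the sequence $y_t-y_{(t-k)_+}$ has norm at most $\gamma k[q]+\gamma\sigma\sqrt{kT/n}$. Since $\sum_k\pi_k\sqrt k\le\sqrt\tau$,

$$[Z]\le\sqrt{2\tau L\Delta}+\gamma L\sigma\sqrt{\tau T/n}+\theta[q].$$

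By Cauchy–Schwarz, the first two terms sum to at most $2\sqrt\theta\,\mathcal B$. ∎

**Lemma 9 (Consensus).** $L[D]\le2\theta(a+r)+\gamma Lh\sigma\sqrt T$.

*Proof.* We have $D_0=0$ and $D_{t+1}=-\gamma\big((R*\mathbf g)_t-\mathbb 1v^\top H_{t+1}\big)$. Substitute $G(y_t)=H_{t+1}+(1-\beta)Z_t$. The decomposition of $R(z)$, together with $H_{t+1}-H_t=\beta Z_t$, gives

$$-\frac{D_{t+1}}\gamma=\big(R*(\mathbf b+\mathbf e+(1-\beta)Z)\big)_t+\beta(S*Z)_t+R(1)JH_{t+1}.$$

The sequence $JH_{t+1}$ is the convolution of $\mathbb 1\nabla f(y_t)$ with a probability distribution, so its norm is at most $a$. By (12),

$$L[D]\le\theta\,(L[D]+2[Z]+a)+\gamma Lh\sigma\sqrt T.\qquad∎$$

### 6.3 Main Theorem

**Theorem 4.** Let a time-invariant method be averaging and satisfy (8). Then it is exact. For $\theta=\gamma L\tau\le1/25$ and every $T\ge1$,

$$\sqrt{\mathcal E_T(\alpha)}\le(1+10\sqrt\theta)\sqrt{\frac\Delta{\gamma T}+\frac{\gamma L\sigma^2}{2n}}+4\gamma Lh\sigma.\tag{14}$$

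If also $T\ge\max\{n\tau^2,\,8/(\gamma L)\}$, then

$$\mathcal E_T(\alpha)\ge10^{-3}\Big(\frac\Delta{\gamma T}+\frac{\gamma L\sigma^2}{n}+\gamma^2L^2h_T^2\sigma^2\Big).\tag{15}$$

*Proof. Upper bound.* Apply smoothness to (13), take expectations and sum over $t<T$. This gives

$$a^2\le\mathcal B^2+ar+\frac{\gamma L}2(a+r)^2.$$

Hence $a\le r+\mathcal B+\sqrt{\theta/2}\,(a+r)$. Add $r$ to both sides, and bound $2r$ by Lemmas 8 and 9:

$$a+r\le(1+4\sqrt\theta)\mathcal B+2\gamma Lh\sigma\sqrt T+\big(6\theta+\sqrt{\theta/2}\big)(a+r).$$

The last coefficient is at most $2\sqrt\theta\le2/5$. Therefore

$$a+r\le(1+10\sqrt\theta)\mathcal B+4\gamma Lh\sigma\sqrt T.$$

The error of the instance is at most $(a+L[D])^2/T$, which proves (14).

For $\sigma=0$ the bound on $a+r$ is uniform in $T$. Thus $\nabla f(y_t)$, $D_t$ and $y_{t+1}-y_t$ tend to zero on every noiseless problem, and the method is exact.

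*Lower bound.* By Parseval's identity, $\sum_s\|R_s\mathbb 1\|^2\le n\tau^2$. Every entry of $\sum_{s<t}K_s\mathbb 1$ is therefore at most $c(T+\tau\sqrt{nT})\le2cT$. So the first term of (5) is at least $\Delta/(3\gamma T)$.

For the second term, stack the times $0,\dots,T-1$ and put $\varepsilon=\gamma L$. Let $\Sigma$ be the strictly lower triangular $T\times T$ matrix of ones. Let $\mathcal R$ have blocks $R_{t-1-s}$ for $s<t$ and zero blocks otherwise. With $M=\varepsilon(\Sigma\otimes J+\mathcal R)$, the noisy quadratic satisfies $L\mathbf x=-M(I+M)^{-1}\mathbf e$.

Let $s_k(M)$ be the singular values of $M$, and put $\Psi(M)=\sum_k\min\{1,s_k(M)^2\}$. Since $(I+M)^\top(I+M)\preceq2(I+M^\top M)$,

$$\mathcal N_T(\alpha)=\frac{\sigma^2}{nT}\|M(I+M)^{-1}\|_F^2\ge\frac{\sigma^2}{4nT}\Psi(M).\tag{16}$$

For $1\le k<T$, the singular values of $\Sigma$ are

$$s_k(\Sigma)=\Big(2\sin\frac{(2k-1)\pi}{4T-2}\Big)^{-1}\in\Big[\frac T{4k},\frac Tk\Big].$$

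As $\|\varepsilon\mathcal R\|_2\le1$, Weyl's inequality gives $s_k(M)\ge1$ for $k\le\varepsilon T/8$. Hence $\Psi(M)\ge\varepsilon T/16$. Also $\Psi(\varepsilon\Sigma\otimes J)\le2\varepsilon T$.

By the Eckart–Young theorem, $\Psi(M)=\min_Y(\operatorname{rank}Y+\|M-Y\|_F^2)$. It follows that $\Psi(M-M')\le2\Psi(M)+2\Psi(M')$. Consequently

$$\varepsilon^2nTh_T^2=\Psi(\varepsilon\mathcal R)\le2\Psi(M)+4\varepsilon T\le66\,\Psi(M).$$

Averaging the two lower bounds on $\Psi(M)$ and using (16) proves (15). ∎

Optimizing the stepsize in (14) gives, with a universal implied constant,

$$\mathcal E_T^*=O\Big(\sigma\sqrt{\frac{L\Delta}{nT}}+\Big(\frac{h\sigma L\Delta}T\Big)^{2/3}+\frac{\tau L\Delta}T\Big).$$

The first term dominates after $O\big(n(\tau+nh^2)^2L\Delta/\sigma^2\big)$ iterations. Theorems 2 and 4 also classify noiseless convergence: a non-repeating time-invariant method is exact if and only if it is averaging and satisfies (8).

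## 7 Applications

**Push-Pull on a fixed digraph.** The method is

$$\mathbf x^{(t+1)}=A\mathbf x^{(t)}-\alpha\mathbf y^{(t)},\qquad \mathbf y^{(t+1)}=B\mathbf y^{(t)}+\mathbf g^{(t+1)}-\mathbf g^{(t)},\qquad \mathbf y^{(0)}=\mathbf g^{(0)}.$$

It has $K(z)=(1-z)U(z)V(z)$, with $U=(I-zA)^{-1}$ and $V=(I-zB)^{-1}$.

More generally, let $U$ and $V$ be any rational generating functions with $U_t\to\mathbb 1u^\top$, $V_t\to v\mathbb 1^\top$ and $u^\top v>0$. Let $\tilde U$ and $\tilde V$ generate the deviations from these limits. Then

$$K(z)=\frac{n(u^\top v)J}{1-z}+\mathbb 1u^\top\tilde V(z)+\tilde U(z)v\mathbb 1^\top+(1-z)\tilde U(z)\tilde V(z).$$

So the method is averaging with $c=nu^\top v$, and (8) holds.

In particular, Push-Pull has $\mathcal E_T^*\sim\sqrt2\,\sigma\sqrt{L\Delta/(nT)}$ whenever $A^t\to\mathbb 1\pi_A^\top$, $B^t\to\pi_B\mathbb 1^\top$ and $\pi_A^\top\pi_B>0$. The quantity $c=n\pi_A^\top\pi_B$ of [1] appears as the limit of the impulse response.

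**Push-Pull with momentum.** Under the same conditions, add $\mu(\mathbf x^{(t)}-\mathbf x^{(t-1)})$ to the first update, with $0\le\mu<1$ and $\mathbf x^{(-1)}=0$, as in [24]. Then $U=((1-\mu z+\mu z^2)I-zA)^{-1}$.

This method achieves full linear speedup if and only if, for every eigenvalue $\lambda\ne1$ of $A$, both roots of $\xi^2-(\lambda+\mu)\xi+\mu$ lie in the open unit disk. If they do, then $U_t\to\mathbb 1\pi_A^\top/(1-\mu)$. Conversely, by Theorem 3, full speedup forces $U=K(z)(I-zB)/(1-z)$ to have no pole in the closed disk other than $1$.

**Push-Pull on periodic digraphs.** Let the $A_t$ be row-stochastic and the $B_t$ column-stochastic, with period $p$ and positive diagonals. Suppose that, for each of the two sequences, the union of the graphs over a period is strongly connected.

Write $B_{k:s}=B_{k-1}\cdots B_s$, with $B_{s:s}=I$ and $B_{s:s+1}=0$, and define $A_{t:k}$ likewise. The products over a period are primitive. Hence $A_{t:k}\to\mathbb 1u_k^\top$ and $B_{k:s}-v_k\mathbb 1^\top\to0$ geometrically, for positive periodic vectors $u_k,v_k$. Since

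$$K_{t,s}=\sum_{k=s}^{t-1}A_{t:k+1}(B_{k:s}-B_{k:s+1}),$$

dominated convergence gives

$$\ell_s^\top=(u_{s+1}^\top v_s)\mathbb 1^\top+\chi_s-\chi_{s+1},\qquad \chi_s=\sum_{k\ge s}u_{k+1}^\top(B_{k:s}-v_k\mathbb 1^\top).$$

The terms $\chi_s-\chi_{s+1}$ cancel over a period, so the method is averaging. Theorem 1 gives the exact leading constant, where [9] determines the order. It also shows that smoothed Push-Pull achieves full linear speedup on every such network.

**Two failures.** For a symmetric stochastic matrix $W$, consider the Arrow–Hurwicz method

$$\mathbf x^{(t+1)}=\mathbf x^{(t)}-\alpha\mathbf g^{(t)}-\mathbf y^{(t)},\qquad \mathbf y^{(t+1)}=\mathbf y^{(t)}+(I-W)\mathbf x^{(t+1)},\qquad \mathbf y^{(0)}=0.$$

On an eigenvector of $W$ with eigenvalue $\lambda\in(-1,1)$, $K(z)$ acts as $(1-z)/(1-(1+\lambda)z+z^2)$. Its poles lie on the unit circle, so $n_{\rm eff}<n$, in line with [15].

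Next, for $q\ge2$, consider $\mathbf x^{(t+q)}=\mathbf x^{(t)}-\alpha J\mathbf g^{(t)}$ with its first $q$ iterates equal to zero. Without noise this is gradient descent with every query repeated $q$ times, so it is exact. With noise it splits into $q$ separate runs of SGD, so $n_{\rm eff}=n/q$. Theorem 2 therefore fails without the non-repeating hypothesis.

## 8 Conclusion

For time-invariant linear methods with finite memory, full linear speedup is equivalent to the single limit $K_t\to cJ$ with $c>0$. For non-repeating methods, noiseless convergence forces this limit. With periodic coefficients it only forces the nodes to have equal total weight over each period, and local averaging removes the remaining loss.

The results do not cover nonlinear compression, random networks, parameters other than $\alpha$ that vary with $T$, or aperiodic coefficients such as Push-Sum normalizations. We also do not claim that the stepsize range in Theorem 4 is the largest possible.
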